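# Regulated State Synchronization under Input Saturation with Network-Independent Constants – A Graded Scale-free Protocol Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers global and semi-global regulated state synchronization of identical non-introspective linear agents with saturating inputs. The agents are stabilizable, detectable and at most weakly unstable. The directed graph is fixed, every agent can be reached from the exosystem, and neighbors exchange a protocol variable. We construct a nonlinear protocol that achieves global synchronization with explicit bounds on input, overshoot and decay, whose constants depend only on the agent model. For bounded weighted in-degrees and imaginary-axis Jordan blocks of size at most two, these bounds give global string stability. We also construct a linear protocol for which one value of the low-gain parameter serves a given compact set of initial conditions for all network sizes, graphs and edge weights.

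## I. Introduction

Synchronization of multi-agent systems (MAS) with bounded actuators has been studied in two forms. Global results cover all initial conditions; see, for example, [2] for neutrally stable agents on undirected or detailed balanced graphs. Semi-global results cover a prescribed compact set by linear low-gain feedback; see [3] and [4].

Liu, Saberi, Stoorvogel and Nojavanzadeh [1] gave *scale-free* designs, which use only the agent model, for at most weakly unstable agents with additional information exchange. Their nonlinear protocol achieves global regulated state synchronization on every admissible directed graph. Their linear protocol does so semi-globally when its parameter is below a threshold $\varepsilon^*$. The later papers [5] and [6] add linear global designs for special agents, such as neutrally stable systems and double integrators.

The guarantees in [1] hold one graph at a time. The global theorems give no transient bound that persists as the network grows. In the semi-global theorems, $\varepsilon^*$ is chosen after the graph, so tuning still requires information about the network.

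Bounds that are uniform in network size are the subject of string stability, where basic obstructions are known [7], [8]. The closest positive results are those of Hansson and Tegling [9], [10]. Their *serial consensus* cascades first-order consensus systems with distinct gains. It gives size-independent maximum-norm bounds for unsaturated integrator chains, using relative states and multi-hop information. In [11] they allow saturated stages and prove asymptotic consensus. Input-constrained platoons with time headway are treated in [12].

In this paper we strengthen both the global and the semi-global theorems of [1], under the same assumptions on the agents and the graph.

- **Global synchronization (Theorems 1 and 2).** If the initial errors and protocol states have size $R$, every input is bounded by $\min\{1,\kappa R\}$, where $\kappa$ depends only on the agent model. We also bound the synchronization error at every time, with explicit dependence on $R$ and on the graph.
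- **Semi-global synchronization (Theorems 3 and 4).** The threshold $\varepsilon^*=\min\{1,1/(\kappa R)\}$ works for all network sizes, admissible graphs and edge weights at once.
- **Sharpness (Section V).** For integrator chains on a directed path, the exponents in the global error bound cannot be lowered by locally Lipschitz protocols. For triple integrators, the protocols of [1] violate the input bound. For double integrators, continuously differentiable protocols cannot meet the bounds without the additional exchange.

We keep the collaborative observer structure of [1], and we take the idea of distinct gains along an integrator chain from [9], [10]. The feedback uses the parametric Lyapunov equation of Zhou, Duan and Lin [13], with scheduling in the manner of Megretski [14]. It is known that a saturated integrator chain tolerates bounded disturbances that are not aligned with its input [15]. The new step is Lemma 1. It shows that a coupling graded along the Jordan chains reduces any admissible network to separate agents with disturbances of this kind, whose size does not depend on the network.

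### Notations and definitions

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. For a stacked vector $x=(x_1,\dots,x_N)$, put $\|x\|=\max_i|x_i|$. For an $N\times N$ matrix $M$, $\|M\|$ is the largest absolute row sum.

Kronecker products are suppressed. On stacked vectors, an $N\times N$ matrix $M$ acts as $M\otimes I$, and an agent-level matrix $H$ acts as $I\otimes H$. These actions commute, and $\|MHx\|\le\|M\|\,|H|\,\|x\|$.

A weighted graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. It has an edge from $j$ to $i$ when $a_{ij}>0$. Its Laplacian $L_0$ has off-diagonal entries $-a_{ij}$ and zero row sums.

The letter $\kappa$ denotes a constant that depends only on the agent model and on design matrices chosen from it. Its value may increase from line to line.

## II. Problem formulation

The agents and the exosystem are
$$\dot x_i=Ax_i+B\sigma(u_i),\quad y_i=Cx_i,\qquad \dot x_r=Ax_r,\quad y_r=Cx_r, \tag{1}$$
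where $i=1,\dots,N$, $x_i\in\mathbb R^n$, and $\sigma$ clips each component to $[-1,1]$.

**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has no eigenvalue with positive real part.

Let $\mathscr C$ be a nonempty set of agents with indicator vector $\iota$. Agent $i$ knows $\iota_i$ and receives
$$\bar\zeta_i=\sum_j a_{ij}(y_i-y_j)+\iota_i(y_i-y_r),\qquad \hat\zeta_i=\sum_j a_{ij}(\xi_i-\xi_j), \tag{2}$$
where $\xi_j\in\mathbb R^n$ is generated by the protocol of agent $j$. The case $C=I$ is *full-state coupling*, and the general case is *partial-state coupling*. Protocols have the form
$$\dot x_{c,i}=f_c(x_{c,i},\bar\zeta_i,\hat\zeta_i,\iota_i),\qquad u_i=g_c(x_{c,i}),\qquad \xi_i=H_cx_{c,i}. \tag{3}$$
Put $\tilde x_i=x_i-x_r$. *Regulated state synchronization* means that $\tilde x(t)\to0$.

**Definition 1.** $\mathbb G^N_{\mathscr C}$ is the set of weighted graphs on $N$ nodes in which every node can be reached from $\mathscr C$. No upper or lower bound is imposed on the positive weights.

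For such a graph, all eigenvalues of $L=L_0+\operatorname{diag}(\iota)$ have positive real part (see [1]). Moreover, $\bar\zeta=LC\tilde x$ and $\hat\zeta_i+\iota_i\xi_i=(L\xi)_i$. Define
$$E(t)=e^{-Lt},\qquad \eta(t)=\|E(t)\|\ \ (t\ge0),\qquad \eta(t)=1\ \ (t<0),\qquad \tau=\|L^{-1}\|.$$
Thus $\eta$ is the decay profile of first-order consensus on the graph, and $\tau$ is its time constant.

Since $L\mathbf 1=\iota$, we have $\|L\|\ge1$ and $\tau\ge1$. For $t\ge 0$ the matrix $E(t)$ is nonnegative, so $\frac{d}{dt}E\mathbf 1=-E\iota$ lies entrywise between $-E\mathbf 1$ and $0$. Hence
$$\eta(t)\le\eta(s)\le e^{t-s}\eta(t)\qquad(s\le t). \tag{4}$$
Also $tE(t)\mathbf 1\le\int_0^\infty E(s)\mathbf 1\,ds=L^{-1}\mathbf 1$. Therefore $\eta(2\tau)\le\frac12$, and submultiplicativity gives $\eta(t)\le2\cdot2^{-t/(2\tau)}$.

We choose coordinates in which $A=\operatorname{diag}(A_0,A_s)$. Here $A_s$ is Hurwitz, and $A_0\in\mathbb R^{n_0\times n_0}$ is in real Jordan form with imaginary spectrum. Subscripts $0$ and $s$ denote the corresponding parts of state vectors and of $B$. The pair $(A_0,B_0)$ is controllable. If $n_0=0$, zero input solves both problems below, so we assume $n_0\ge1$.

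A Jordan block of length $\ell$ acts by
$$(A_0x)^{[h]}=\Omega x^{[h]}+x^{[h-1]},\qquad h=1,\dots,\ell,\quad x^{[0]}=0,$$
where $\Omega$ is the scalar $0$ or a $2\times2$ skew-symmetric matrix. We call $h$ the *level*. For a full state vector, $x^{[h]}$ collects level $h$ of all blocks. The largest block length is denoted by $\nu$. For a double integrator, velocity has level 1 and position has level 2.

To measure initial conditions, fix any splitting $\tilde x(0)=p+q$ with $q_s=0$ and $q^{[1]}=0$, and put
$$R=\|p\|+\|Lq\|+\|x_c(0)\|. \tag{5}$$
The choice $q=0$ gives $R=\|\tilde x(0)\|+\|x_c(0)\|$. Other choices allow levels $h\ge2$ to be measured by local disagreement only.

**Problem 1 (uniform global regulated state synchronization).** Using only $(A,B,C)$, find a protocol (3) and constants $\kappa,\gamma>0$ with the following property. For every $N$, $\mathscr C$, graph in $\mathbb G^N_{\mathscr C}$, initial condition and $t\ge0$,
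$$\|u(t)\|\le\min\{1,\kappa R\,m(t)\},\qquad \|\tilde x_s(t)\|\le\kappa R\,m(t), \tag{6}$$
$$\|L^j\tilde x^{[h]}(t)\|\le\kappa\|L\|^j\big(R\,\tau^{h-1-j}+R^h\big)m(t),\qquad 0\le j<h\le\nu, \tag{7}$$
where $m(t)=\eta(\gamma(t-\kappa R))$.

**Problem 2 (uniform semi-global regulated state synchronization).** Using only $(A,B,C)$, find linear protocols (3), indexed by $\varepsilon\in(0,1]$, such that for each $R_0>0$ there is an $\varepsilon^*>0$ with the following property. For every $\varepsilon\le\varepsilon^*$, every $N$, $\mathscr C$ and graph in $\mathbb G^N_{\mathscr C}$, and every initial condition with $R\le R_0$, no input saturates and $\tilde x(t)\to0$.

**Remark 1.** Since $m(t)\to0$, a solution of Problem 1 solves the global problem of [1]. Compact sets for $x_i(0)$, $x_r(0)$ and $x_{c,i}(0)$ give a bound $R_0$ that does not involve the network. Thus Problem 2 strengthens the semi-global problem of [1] by choosing $\varepsilon^*$ before the network.

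**Remark 2.** The bounds (6) and (7) imply
$$\sup_{t\ge0}\|L^{\nu-1}\tilde x(t)\|\le\kappa\|L\|^{\nu-1}(R+R^\nu),\qquad\text{where}\quad \|L\|\le1+2\max_i\sum_ja_{ij}.$$
For $\nu\le2$ and bounded weighted in-degrees, the local disagreement $L\tilde x$ is therefore bounded independently of $N$, for initial errors of any size. This is what we mean by global string stability. For a platoon of double integrators, take $q$ to be the position error. Then $R$ involves only spacing errors, velocity errors and protocol states.

## III. Uniform global regulated state synchronization of MAS under input saturation

We first treat full-state coupling and then reduce partial-state coupling to the same argument.

### A. Full-state coupling

Write $A_0=S+J$, where $S$ consists of the blocks $\Omega$ and $(Jx)^{[h]}=x^{[h-1]}$ in each block. Define the *grading matrix* by
$$(D_0x)^{[h]}=h\,x^{[h]},\qquad D=\operatorname{diag}(D_0,0).$$
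The matrix $S$ is skew-symmetric and commutes with $J$ and $D_0$.

Let $\Pi$ be the projection that retains the highest level of each block. The pair $(\Pi,A_0)$ is observable, so we can choose $G$ such that $A_0-G\Pi$ is Hurwitz.

For $\rho>0$, put
$$W_\rho=\int_0^\infty e^{-\rho t}e^{-A_0t}B_0B_0^Te^{-A_0^Tt}\,dt,\qquad P_\rho=W_\rho^{-1},\qquad Q_\rho=n_0\rho P_\rho .$$
Then $A_0W_\rho+W_\rho A_0^T+\rho W_\rho=B_0B_0^T$, and hence
$$A_0^TP_\rho+P_\rho A_0-P_\rho B_0B_0^TP_\rho+\rho P_\rho=0. \tag{8}$$
We use the scheduling rule of [1], in the form
$$\varepsilon(z)=\max\{\rho\in(0,1]:z^TQ_\rho z\le1\},\qquad F(z)=-B_0^TP_{\varepsilon(z)}z.$$
The protocol of agent $i$ is
$$\dot\chi_i=A\chi_i+Bu_i+D(\bar\zeta_i-\hat\zeta_i-\iota_i\chi_i),\qquad \xi_i=\chi_i, \tag{9}$$
$$\dot{\hat z}_i=A_0\hat z_i+B_0u_i+G\Pi(\chi_{i,0}-\hat z_i), \tag{10}$$
$$u_i=F(\hat z_i). \tag{11}$$
The main differences from [1] are the matrix $D$ in (9) and the local filter (10).

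**Theorem 1.** *Consider the MAS (1), (2) with $C=I$, under Assumption 1. The protocol (9), (10), (11) is globally Lipschitz and solves Problem 1. In addition, $\varepsilon(\hat z_i(t))\ge1/\max\{1,\kappa R\}$ for all $i$ and $t\ge0$.*

Fix $\gamma\in(0,\frac18]$ such that $A_s+2\gamma I$ and $A_0-G\Pi+2\gamma I$ are Hurwitz and $\gamma\le c$. Here $c$ is the constant of Lemma 3 below, which does not depend on $\gamma$. Put $\mu(t)=\eta(\gamma t)$.

Let $\beta(t)$ be either $\mu(t-t_0)$ with $t_0\ge0$, or $\mu(\varepsilon t)$ with $0<\varepsilon\le1$. By (4), $\beta(0)=1$ and $\beta(s)\le e^{\gamma(t-s)}\beta(t)$ for $s\le t$. Therefore
$$e^{-2\gamma t}+\int_0^te^{-2\gamma(t-s)}\beta(s)\,ds\le(1+\gamma^{-1})\beta(t). \tag{12}$$

The proof of the theorem uses three lemmas. The first removes the network from the problem.

**Lemma 1.** *Let $\dot{\tilde x}=A\tilde x+Bu$ for a continuous input $u$, and let (10) hold. Suppose that $\tilde x-\chi=f+g$, where $b$ and $g$ are continuous and*
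$$\dot f=(A-DL)f+b,\quad f(0)=a+q,\quad \|a\|\le R,\quad \|b(t)\|+\|g(t)\|\le\kappa Re^{-2\gamma t}. \tag{13}$$
*Then we can write $\tilde x_0=z+r$ and $\hat z=z+\delta$, where*
$$\dot z_i=A_0z_i+B_0u_i-Jv_i,\qquad \|z(0)\|\le R,\qquad \|v(t)\|+\|\delta(t)\|\le\kappa R\mu(t), \tag{14}$$
$$\|L^jr^{[h]}(t)\|\le\kappa\|L\|^j\tau^{h-1-j}R\mu(t),\qquad0\le j<h\le\nu. \tag{15}$$
*The constants do not depend on $u$.*

*Proof.* We work in one Jordan block, of length $\ell$. There (13) reads
$$\dot f^{[h]}=(\Omega-hL)f^{[h]}+f^{[h-1]}+b^{[h]}.$$
Put $\Theta(t)=L^{-1}(I-E(t))$, so that $\dot\Theta=I-L\Theta$. Differentiation shows that the transition matrix from level $k$ to level $h\ge k$ is
$$e^{\Omega t}\,\frac{\Theta(t)^{h-k}E(t)^k}{(h-k)!}.$$
Let $\varphi_k=\Theta^{\ell-k}E^k/(\ell-k)!$. Since $\Theta(t)=tI+O(t^2)$,
$$\varphi_k^{(j)}(0)=0\quad(j<\ell-k),\qquad \varphi_k^{(\ell-k)}(0)=I. \tag{16}$$
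Define polynomials by $\pi_{k,0}(s)=(1-s)^{\ell-k}s^k/(\ell-k)!$ and $\pi_{k,j+1}(s)=-s\pi_{k,j}'(s)$. They do not depend on the graph, and they vanish at $0$. Since $\dot E=-LE$ and $\|E\|=\eta\le1$,
$$\varphi_k^{(j)}(t)=L^{j-\ell+k}\pi_{k,j}(E(t)),\qquad \|\pi_{k,j}(E(t))\|\le\kappa\eta(t)\le\kappa\mu(t)\qquad(0\le j\le\ell). \tag{17}$$

For $1\le k\le h\le\ell$, define
$$\theta_{h,k}(t)=e^{\Omega t}\varphi_k^{(\ell-h)}(t)a^{[k]}+\int_0^te^{\Omega(t-s)}\varphi_k^{(\ell-h)}(t-s)b^{[k]}(s)\,ds+e^{\Omega t}\varphi_{k+1}^{(\ell-h)}(t)q^{[k+1]},$$
omitting the last term when $k=\ell$. Multiply this expression by $L^{h-k}$ and use (17). The powers of $L$ cancel in the first two terms. In the third term, one factor $L$ remains and acts on $q$. Since $e^{\Omega t}$ is orthogonal and $\|Lq\|\le R$, (12) gives
$$\|L^{h-k}\theta_{h,k}(t)\|\le\kappa R\mu(t). \tag{18}$$

Now set
$$r^{[h]}=\sum_{k<h}\theta_{h,k},\qquad v^{[h]}=\theta_{h,h}.$$
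The bound on $v$ is (18) with $k=h$. For $k<h$ and $0\le j<h$ we have $\|L^{j-(h-k)}\|\le\|L\|^j\tau^{h-1-j}$, so (18) also gives (15).

For $k<h$, (16) shows that $\dot\theta_{h,k}=\Omega\theta_{h,k}+\theta_{h-1,k}$. It also shows that $\theta_{h,k}(0)$ equals $q^{[h]}$ if $k=h-1$, and is zero if $k<h-1$. Finally, $q^{[1]}=0$ and variation of constants give $f^{[\ell]}=\sum_{k\le\ell}\theta_{\ell,k}$. Assembling the blocks, we obtain
$$\dot r=A_0r+Jv,\qquad r(0)=q_0,\qquad \Pi f_0=\Pi(r+v).$$

Thus $z=\tilde x_0-r$ satisfies the equation in (14), with $z(0)=p_0$. Moreover $\Pi\chi_0=\Pi(z-v-g_0)$. Hence $\delta=\hat z-z$ satisfies
$$\dot\delta=(A_0-G\Pi)\delta+Jv-G\Pi(v+g_0),\qquad\|\delta(0)\|\le R.$$
The bound on $\delta$ follows from (12). ∎

The disturbance in (14) lies in the range of $J$, so it has no component at level 1. The next lemma shows why low-gain feedback tolerates it. Primes denote derivatives in $\rho$.

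**Lemma 2.** *For $0<\rho\le1$ and $z\in\mathbb R^{n_0}$,*
$$\kappa^{-1}|\rho^{D_0}z|^2\le z^TQ_\rho z\le\kappa|\rho^{D_0}z|^2, \tag{19}$$
$$|P_\rho|\le\kappa\rho,\qquad 0\le\rho P_\rho'\le\kappa P_\rho,\qquad |B_0^TP_\rho z|^2\le z^TQ_\rho z. \tag{20}$$
*If $\dot z=(A_0-B_0B_0^TP_\rho)z+B_0\Delta-Jv$, then*
$$2z^TQ_\rho\dot z\le-\tfrac\rho2z^TQ_\rho z+n_0\rho|\Delta|^2+\kappa\rho^3|v|^2. \tag{21}$$

*Proof.* We have $\rho^{D_0}J=\rho J\rho^{D_0}$. With $\tilde B_\rho=\rho^{D_0-I}B_0$, the substitution $s=\rho t$ gives
$$M_\rho:=\rho^{-1}\rho^{D_0}W_\rho\,\rho^{D_0}=\int_0^\infty e^{-s}e^{-Js}e^{-Ss/\rho}\tilde B_\rho\tilde B_\rho^Te^{Ss/\rho}e^{-J^Ts}\,ds.$$
As $\rho\to0$, $\tilde B_\rho\to\Pi_1B_0$, where $\Pi_1$ projects onto level 1. Let $S=\sum_\omega\mathrm i\omega Z_\omega$ be the orthogonal spectral decomposition over $\mathbb C$. By the Riemann–Lebesgue lemma, terms involving two different frequencies vanish in the limit. Thus
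$$M_\rho\to M_0=\sum_\omega\int_0^\infty e^{-s}\big(e^{-Js}Z_\omega\Pi_1B_0\big)\big(e^{-Js}Z_\omega\Pi_1B_0\big)^*ds.$$

We claim that $M_0>0$. If $y^*M_0y=0$, then $y^*J^kZ_\omega\Pi_1B_0=0$ for all $k\ge0$ and all $\omega$. By controllability, $[A_0-\mathrm i\omega I,\ B_0]$ is onto. Also $Z_\omega\Pi_1(A_0-\mathrm i\omega I)=0$, because $\Pi_1J=0$ and $\Pi_1$ commutes with $S$. Hence $Z_\omega\Pi_1B_0$ and $Z_\omega\Pi_1$ have the same range. These ranges together span level 1, whose images under the powers of $J$ span $\mathbb C^{n_0}$. So $y=0$.

Consequently $M_\rho$ is continuous and positive definite on $[0,1]$. Since $Q_\rho=n_0\rho^{D_0}M_\rho^{-1}\rho^{D_0}$, we obtain (19), and with it $|Q_\rho|\le\kappa\rho^2$ and $|P_\rho|\le\kappa\rho$.

From $se^{-s}\le e^{-s/2}$ and (19), we get $0\le-\rho W_\rho'\le W_{\rho/2}\le\kappa W_\rho$. Multiplying by $P_\rho$ on both sides gives the second claim in (20). Multiplying (8) by $W_\rho$ and taking traces gives $\operatorname{tr}(B_0^TP_\rho B_0)=n_0\rho$, which implies the third.

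For (21), use (8) to get
$$2z^TP_\rho\big((A_0-B_0B_0^TP_\rho)z+B_0\Delta\big)=-\rho z^TP_\rho z-|B_0^TP_\rho z-\Delta|^2+|\Delta|^2,$$
and multiply by $n_0\rho$. Since $|\rho^{D_0}Jv|\le\rho^2|v|$, (19) bounds the remaining term:
$$2|z^TQ_\rho Jv|\le\tfrac\rho2z^TQ_\rho z+\tfrac2\rho(Jv)^TQ_\rho Jv\le\tfrac\rho2z^TQ_\rho z+\kappa\rho^3|v|^2.\qquad∎$$

Our Lyapunov function is
$$U(z)=\begin{cases}(z^TQ_1z)^{1/2},&z^TQ_1z\le1,\\ 1/\varepsilon(z),&z^TQ_1z\ge1.\end{cases}$$
It satisfies $1/\varepsilon(z)=\max\{1,U(z)\}$ and $(z^TQ_{\varepsilon(z)}z)^{1/2}=\varepsilon(z)U(z)=\min\{1,U(z)\}$. By Lemma 2,
$$|F(z)|\le\min\{1,U(z)\},\qquad |z^{[h]}|\le\kappa\max\{U(z),U(z)^h\}. \tag{22}$$

**Lemma 3.** *The maps $U$ and $F$ are globally Lipschitz. There are $\kappa_1,c>0$, depending only on $(A_0,B_0)$, with the following property. For continuous $\delta$ and $v$, every solution of $\dot z=A_0z+B_0F(z+\delta)-Jv$ satisfies*
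$$\tfrac{d}{dt}U(z)\le-c\min\{1,U(z)\}$$
*at almost every time at which $U(z)>\kappa_1(|\delta|+|v|)$.*

*Proof.* By (20), $Q_\rho\le\rho Q_\rho'\le\kappa Q_\rho$. In the outer region $z^TQ_1z\ge1$, the value $\varepsilon=\varepsilon(z)$ solves $z^TQ_\varepsilon z=1$. By the implicit function theorem, this root is smooth in a neighborhood of the region. In the region itself,
$$\nabla\varepsilon=-\frac{2Q_\varepsilon z}{z^TQ_\varepsilon'z},\qquad 1\le\varepsilon z^TQ_\varepsilon'z\le\kappa. \tag{23}$$
Since $|Q_\varepsilon z|\le|Q_\varepsilon|^{1/2}\le\kappa\varepsilon$, we get $|\nabla\varepsilon|\le\kappa\varepsilon^2$ and $|\nabla U|\le\kappa$. By (20) again,
$$|P_\varepsilon'z|\le|P_\varepsilon'|^{1/2}(z^TP_\varepsilon'z)^{1/2}\le\kappa/\varepsilon.$$
So the Jacobian $-B_0^TP_\varepsilon-B_0^TP_\varepsilon'z\,(\nabla\varepsilon)^T$ of $F$ has norm at most $\kappa\varepsilon(z)$.

In the inner region, $U$ is a norm and $F$ is linear, so the same Jacobian bound holds. Both maps are continuous, and a segment meets the ellipsoid $z^TQ_1z=1$ at most twice. Hence both are globally Lipschitz.

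Take $\kappa_1$ at least twice the Lipschitz constant of $U$, and suppose $U(z)>\kappa_1(|\delta|+|v|)$. On the segment from $z$ to $z+\delta$ we have $U\ge U(z)/2$, and so $\varepsilon(\cdot)\le2\varepsilon(z)$. Thus $\Delta=F(z+\delta)-F(z)$ satisfies $|\Delta|\le\kappa\varepsilon(z)|\delta|$. Apply (21) with $\rho=\varepsilon=\varepsilon(z)$. After enlarging $\kappa_1$,
$$2z^TQ_\varepsilon\dot z\le\varepsilon^3\big(-\tfrac12U^2+\kappa|\delta|^2+\kappa|v|^2\big)\le-\tfrac14\varepsilon^3U^2.$$
In the inner region this gives $\dot U\le-U/8$. In the outer region, (23) gives
$$\dot U=\frac{2z^TQ_\varepsilon\dot z}{\varepsilon^2z^TQ_\varepsilon'z}\le-\frac1{4\kappa}.$$
The function $t\mapsto U(z(t))$ is locally Lipschitz. If it is differentiable at a time when $z$ lies on the ellipsoid, its derivative equals that of one of the two smooth expressions for $U$. So the conclusion holds there as well. ∎

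*Proof of Theorem 1.* By Lemma 3, the closed loop is globally Lipschitz, so solutions exist for all time and are unique. By (22), $|u_i|\le1$, and therefore $\sigma(u_i)=u_i$.

By (9), $f=\tilde x-\chi$ satisfies $\dot f=(A-DL)f$. Thus (13) holds with $a=p-\chi(0)$ and $b=g=0$. The rest of the proof uses (9) only through (13).

By Lemma 1, each $z_i$ solves the system in Lemma 3. There is also a number $\bar R=\kappa R$ such that
$$U(z_i(0))\le\bar R,\qquad \kappa_1\big(|\delta_i(t)|+|v_i(t)|\big)\le\bar R\mu(t).$$
Put $t_0=\bar R/c$. Fix $t$, and let $s$ be the last time in $[0,t]$ at which $U(z_i(s))\le\bar R\mu(s)$.

Lemma 3 applies on $(s,t]$. On this interval $U$ decreases, at rate at least $c$ while it exceeds 1 and exponentially afterwards. The first phase lasts at most $t_0$. Hence
$$U(z_i(t))\le\bar R\mu(s)\,e^{-c\max\{0,\,t-t_0-s\}}\le\bar R\mu(t-t_0).$$
The last step uses monotonicity of $\mu$ if $s\ge t-t_0$, and (4) with $\gamma\le c$ otherwise.

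Since $U$ is Lipschitz, (14) now gives $U(\hat z_i(t))\le\kappa R\mu(t-t_0)$. This proves the bound on $\varepsilon(\hat z_i)$ and, by (22), the input bound in (6). The bound on $\tilde x_s$ follows from $\dot{\tilde x}_s=A_s\tilde x_s+B_su$, $\tilde x_s(0)=p_s$ and (12).

Finally, (22) gives $\|z^{[h]}(t)\|\le\kappa(R+R^h)\mu(t-t_0)$. Together with $\tilde x_0=z+r$, (15) and $\tau\ge1$, this proves (7). ∎

### B. Partial-state coupling

Choose $K$ such that $A-KC$ is Hurwitz. Decrease $\gamma$, if necessary, so that $A-KC+2\gamma I$ is Hurwitz too. We replace (9) by
$$\begin{aligned}\dot\chi_i&=A\chi_i+Bu_i+Dw_i,\\ \dot w_i&=(A-KC)w_i+K\bar\zeta_i-\hat\zeta_i-\iota_i\xi_i,\\ \xi_i&=KC\chi_i+Dw_i.\end{aligned} \tag{24}$$
Each agent still transmits a single vector in $\mathbb R^n$. Unlike in [1], the input is not transmitted.

**Theorem 2.** *Consider the MAS (1), (2) under Assumption 1. The protocol (24), (10), (11) is globally Lipschitz and solves Problem 1. In particular, it achieves global regulated state synchronization, with the bounds (6) and (7), for every $N$ and every graph in $\mathbb G^N_{\mathscr C}$. The lower bound on $\varepsilon(\hat z_i)$ in Theorem 1 also holds.*

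*Proof of Theorem 2.* As before, solutions exist for all time and no input saturates. With $e=\tilde x-\chi$, (24) gives
$$\dot e=Ae-Dw,\qquad \dot w=(A-KC)w+KCLe-DLw.$$
Hence $\frac{d}{dt}(Le-w)=(A-KC)(Le-w)$.

The initial value of $Le-w$ can be large when the weights are large, so we split it. Put
$$g(t)=e^{(A-KC)t}(p-\chi(0)),\qquad \bar g(t)=e^{(A-KC)t}(Lq-w(0)).$$
Both are bounded by $\kappa Re^{-2\gamma t}$, and $Le-w=Lg+\bar g$. For $f=e-g$ this says that $w=Lf-\bar g$. Therefore
$$\dot f=(A-DL)f+KCg+D\bar g,\qquad f(0)=q.$$
So (13) holds with $a=0$ and $b=KCg+D\bar g$. The remainder of the proof of Theorem 1 applies without change. ∎

## IV. Uniform semi-global regulated state synchronization of MAS under input saturation

We now fix the low-gain parameter, which makes the protocols linear.

### A. Full-state coupling

For $\varepsilon\in(0,1]$, replace (11) by
$$u_i=-B_0^TP_\varepsilon\hat z_i. \tag{25}$$

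**Theorem 3.** *Consider the MAS (1), (2) with $C=I$, under Assumption 1. The linear protocol (9), (10), (25) solves Problem 2 with*
$$\varepsilon^*=\min\{1,1/(\kappa R_0)\},$$
*where $\kappa$ depends only on the agent model and the design matrices. Moreover, for $\varepsilon\le\varepsilon^*$, $R\le R_0$ and $0\le j<h\le\nu$,*
$$\|u(t)\|\le\kappa\varepsilon R\,\eta(\gamma\varepsilon t),\qquad \|L^j\tilde x^{[h]}(t)\|\le\kappa\|L\|^j\big(\tau^{h-1-j}+\varepsilon^{1-h}\big)R\,\eta(\gamma\varepsilon t). \tag{26}$$

*Proof of Theorem 3.* Consider first the linear closed loop obtained by removing $\sigma$. Condition (13) holds as in the proof of Theorem 1. So Lemma 1 applies, with constants independent of $\varepsilon$.

Put $V_i=\varepsilon^{-2}z_i^TQ_\varepsilon z_i$. By (19), $V_i(0)\le\kappa R^2$. Apply (21) with $\Delta=-B_0^TP_\varepsilon\delta_i$, for which $|\Delta|\le\kappa\varepsilon|\delta_i|$. This gives
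$$\dot V_i\le-\tfrac\varepsilon2V_i+\kappa\varepsilon R^2\mu(t)^2.$$
For $0\le s\le t$, (4) gives $\mu(s)\le\mu(\varepsilon s)\le e^{\gamma\varepsilon(t-s)}\mu(\varepsilon t)$. Since $\gamma\le\frac18$, integration yields
$$V_i(t)\le\kappa R^2\mu(\varepsilon t)^2\Big(1+\varepsilon\int_0^te^{-\varepsilon(t-s)/4}ds\Big)\le5\kappa R^2\mu(\varepsilon t)^2.$$
By (19) and (20),
$$|u_i|\le\varepsilon V_i^{1/2}+\kappa\varepsilon|\delta_i|,\qquad |z_i^{[h]}|\le\kappa\varepsilon^{1-h}V_i^{1/2}.$$
With (14) and (15), this proves (26) for the linear closed loop. By (12), also $\|\tilde x_s(t)\|\le\kappa R\mu(\varepsilon t)$.

If $\kappa\varepsilon R\le1$, then $\|u(t)\|\le1$ for all $t$. The linear solution then solves the saturated closed loop, and by uniqueness it is the actual solution. Hence no input saturates and $\tilde x(t)\to0$. ∎

### B. Partial-state coupling

Here we combine the feedback (25) with the observer (24).

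**Theorem 4.** *Consider the MAS (1), (2) under Assumption 1. The linear protocol (24), (10), (25) solves Problem 2 with $\varepsilon^*=\min\{1,1/(\kappa R_0)\}$. The bounds (26) hold for $\varepsilon\le\varepsilon^*$ and $R\le R_0$.*

*Proof of Theorem 4.* The derivation of (13) in the proof of Theorem 2 uses only (24) and $\dot{\tilde x}=A\tilde x+Bu$. It therefore applies to the closed loop without $\sigma$, with constants independent of $\varepsilon$. The proof of Theorem 3 then gives the result. ∎

## V. Example

For the triple integrator with position output, which is the example in [1], order the state as position, velocity and acceleration. One admissible design is
$$D=\operatorname{diag}(3,2,1),\qquad K=\begin{pmatrix}3\\3\\1\end{pmatrix},\qquad G\Pi=KC,\qquad P_\varepsilon=\begin{pmatrix}\varepsilon^5&2\varepsilon^4&\varepsilon^3\\2\varepsilon^4&5\varepsilon^3&3\varepsilon^2\\\varepsilon^3&3\varepsilon^2&3\varepsilon\end{pmatrix}.$$

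We consider the directed path with $\mathscr C=\{1\}$ and $a_{i,i-1}=1$. On this graph,
$$\|L\|\le2,\qquad\tau=N,\qquad\eta(t)=e^{-t}\sum_{k<N}\frac{t^k}{k!}\le2^Ne^{-t/2}\quad(t\ge0).$$
By Theorem 2, the synchronization error stays below a tolerance $d\in(0,1)$ after a time $O(R+N+\log(1/d))$. The following three cases, all on this graph, are treated analytically.

**Case 1: the protocols of [1] have no uniform input bound.** Take triple integrators. The semi-global protocols of [1] use $u_i=-(k_1,k_2,k_3)\chi_i$ with a stabilizing gain, so $k_1>0$. The global protocols have this form near the origin.

Start from $\tilde x_i(0)=(0,0,\alpha)^T$ with $\alpha>0$, and $\chi_i(0)=0$. For partial-state coupling, initialize the observer of $L\tilde x$ in [1] at its true value. Then $R\le2\alpha$. Without saturation, $e=\tilde x-\chi$ obeys $\dot e=(A-L)e$, so
$$e_N(t)=\alpha\,\eta(t)\,(t^2/2,\ t,\ 1)^T.$$
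Differentiating $u_N=-(k_1,k_2,k_3)(\tilde x_N-e_N)$ three times gives
$$u_N'''+k_3u_N''+k_2u_N'+k_1u_N=\alpha\big[(k_1t^2/2+k_2t+k_3)\,\eta(t)\big]'''. \tag{27}$$

The number $\eta(t)$ is the probability that a sum of $N$ independent unit exponential variables exceeds $t$. By the central limit theorem, $\eta(N+s\sqrt N)\to\Psi(s)$, the standard normal tail. Since $\Psi'''\not\equiv0$, there is a smooth compactly supported $\psi$ with $\int\Psi\psi'''\ne0$.

Integrate (27) against $N^{-1/2}\psi((t-N)/\sqrt N)$, and integrate by parts. The left side is bounded by a constant, independent of $N$, times $\sup_t|u_N(t)|$. By dominated convergence, the right side equals
$$-\tfrac12\alpha k_1\sqrt N\Big(\int\Psi\psi'''+o(1)\Big).$$
Thus $\sup_t|u_N(t)|/\alpha\to\infty$ as $N\to\infty$ in the linear closed loop.

It follows that, for any fixed $\varepsilon$ and $\alpha$, the semi-global protocols of [1] saturate some actuator on every sufficiently long path. We do not claim that they then lose synchronization. For the global protocols, fix $N$ and take $\alpha$ so small that the solution stays in the linear region. This shows that (6) fails for every $\kappa$.

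**Case 2: the exponents in (7) are sharp.** Take a chain of $\nu$ integrators. Start all agents and protocols at zero. Let $x_r^{[1]}(0)=-R$, with the other levels of $x_r(0)$ equal to zero. For any input,
$$\tilde x_i^{[h]}(t)\ge\frac{Rt^{h-1}}{(h-1)!}-\frac{t^h}{h!}.$$
So the level-1 error is at least $R/2$ until time $R/2$, and at that time the level-$h$ error is at least $(R/2)^h/(h-1)!$. A delay of order $R$ and the term $R^h$ are therefore unavoidable.

For the dependence on $\tau$, consider any protocol (3) whose maps vanish at the origin and are Lipschitz near it. Put $X_i=|(x_i,x_{c,i})|$ and $X_0=|x_r|$. There is a constant $\lambda$, independent of $N$, such that $X_0(t)\le Re^{\lambda t}$ and, near the origin, $\dot X_i\le\lambda(X_i+X_{i-1})$ almost everywhere. By induction,
$$X_i(t)\le Re^{\lambda t}(\lambda t)^i/i!.$$
For each $N$ and all small enough $R$, this bound keeps the solution near the origin up to time $t_N=N/(8\lambda)$. At that time, $X_N\le R(e^{9/8}/8)^N\le2^{-N}R$. Since $\|L^{-1}\|=N$,
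$$\|L^j\tilde x^{[h]}(t_N)\|\ge N^{-j}R\Big(\frac{t_N^{h-1}}{(h-1)!}-2^{-N}\Big).$$
For large $N$ this is at least a fixed positive multiple of $R\tau^{h-1-j}$, which matches (7).

**Case 3: smooth protocols need the additional exchange.** This is a version of the classical obstruction in [7]. Take double integrators and the initial conditions of Case 2. Suppose that Problem 1 is solved by a protocol that does not use $\hat\zeta_i$, and whose maps vanish at the origin and are continuously differentiable near it.

Divide (6) and (7) by $R$ and let $R\to0$. In the linearized closed loop, $|u_i(t)|\le\kappa$ for all $i$, and each tracking error decays exponentially.

Let $Y_i$ be the Laplace transform of the position of agent $i$. For $i\ge2$ we have $Y_i=TY_{i-1}$, with one strictly proper rational function $T$. Both $Y_1+s^{-2}$ and $Y_2+s^{-2}$ are analytic at $0$, so $T=1+O(s^2)$. As $T$ is not constant,
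$$T(s)=1+\vartheta s^k+O(s^{k+1}),\qquad \vartheta\ne0,\quad k\ge2.$$
Since $k\ge2$, there is a ray in the open right half plane on which $\operatorname{Re}(\vartheta s^k)>0$. Hence $|T|>1$ on a nonempty open subset of that half plane.

Choose $s$ in this subset with $Y_1(s)\ne0$. The transform $s^2T(s)^{i-1}Y_1(s)$ of $u_i$ is then unbounded in $i$. But $|u_i|\le\kappa$ bounds it by $\kappa/\operatorname{Re}s$, a contradiction.
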